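# How Many Paths Does Signature Inversion Need? Sharp Bounds for Continuous Inverters of the Time-Augmented Signature

Claude

*Autonomous unpublished manuscript*

## Abstract

A truncated signature is shared by many paths, and Kang, Lee and Han therefore propose to invert it by sampling from a conditional distribution. Non-injectivity alone, however, does not say whether an inverter must be random, or whether the conditional distribution is stable. We answer both questions for the time-augmented signature of scalar paths. We consider samplers that depend continuously on the signature and reproduce it with arbitrarily small error, uniformly over continuous reference paths bounded by one. A single output path suffices if and only if the depth $r$ is at most four. In general, the least number of paths among which a sampler must randomize is of order $2^r/r$, the dimension of the log-signature. The same threshold governs the posterior. For log-GBM with fixed parameters, it is uniformly continuous on the signatures of these reference paths up to depth four. From depth five on, and for every prior of full support, even the posterior mean is not. The lower bounds are worst-case statements and do not bound errors averaged over the prior.

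## 1 Introduction

The signature describes a path through its iterated integrals and determines it up to tree-like equivalence (Hambly and Lyons, 2010). Applications keep finitely many levels, so an inverter must choose among many compatible paths. Kang, Lee and Han (2026) replace this choice by the posterior law of the path given its truncated signature. They bound the resulting reconstruction error, learn the posterior by flow matching, compare it with deterministic inverters, and describe their framework as well-posed.

However, a many-to-one map can have a perfectly good right inverse. The linear statistics that they use as a benchmark have a linear one. Moreover, a posterior can be uniquely defined and still depend discontinuously on the data. Both points matter because a neural inverter is a continuous function of its input. This leaves two questions. How far can a continuous sampler be reduced towards a single path while still reproducing the signature? Can it approximate the posterior uniformly?

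We answer both for scalar paths with time augmentation. The main construction is a cube of signatures whose dimension is a fixed fraction of the log-signature dimension. Every compatible path carries one sign for each coordinate of the cube, and opposite faces force opposite signs. Lebesgue's covering theorem then produces a signature at which the sampler must divide its mass among many separated groups of paths.

Our contributions, all for reference paths bounded by one, are as follows:

- We show that continuous deterministic inverters reach arbitrarily small uniform signature error exactly when $r\le4$.
- We determine, up to an absolute constant, how many paths a continuous sampler needs for the same task. The answer is the log-signature dimension $N_r\sim2^{r+1}/r$.
- We show that the posterior is uniformly continuous for log-GBM with fixed parameters when $r\le4$. When $r\ge5$, no continuous model approximates the posterior or its mean uniformly, under any prior of full support.

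## 2 Related work

### 2.1 Signature inversion

Symmetrization (Lyons and Xu, 2018), insertion (Fermanian et al., 2024) and basis expansions (Barancikova et al., 2025) approximate a path increasingly well as the depth grows. Schell (2026) gives stable linear reconstructions under a length bound, with optimal rates under further smoothness assumptions. These methods need not reproduce the given signature at a fixed depth, which is the requirement studied here.

Without time augmentation, that requirement is easy to meet. The endpoint map of a driftless bracket-generating system is a Hurewicz fibration (Boarotto and Lerario, 2017). Since the free nilpotent group is contractible, an exact continuous inverse exists at every depth. Their theorem does not apply when the output must be a graph over time.

### 2.2 Randomized sections and stable posteriors

Topological lower bounds for continuous algorithms go back to Smale (1987) and Farber (2003). The closest notion to ours is the analog sectional category of Knudsen and Weinberger (2024), which counts the atoms of a continuous measure-valued section; see also Dranishnikov and Jauhari (2024). Our ensemble size is an approximate version of it, and our upper bound is the standard partition-of-unity argument. We know of no earlier lower bound of this kind for signatures.

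Forcing a complicated object by a few integrals is an idea from finitely forcible graph limits (Lovász and Szegedy, 2011; Cooper et al., 2018). Rapid switching between values is the classical relaxation of controls (Warga, 1972). Stuart (2010) proves that posteriors are Lipschitz on bounded sets of data when observations carry Gaussian noise. Signature conditioning is noiseless, so that theory does not cover it.

## 3 Preliminaries

### 3.1 Signature and moments

Let $C_0$ be the space of continuous $x:[0,1]\to\mathbb R$ with $x_0=0$. Fix a depth $r$, and write $S(x)$ for the signature of $(t,x_t)$ truncated at level $r$. Finite-dimensional norms are Euclidean. Constants $C$ depend only on $r$.

**Definition 1 (Moments).** For a sequence $c=(c_1,\dots,c_k)$ of positive integers, of weight $|c|=\sum c_i$, put
$$M_c(x)=\int_{0<t_1<\dots<t_k<1}x_{t_1}^{c_1-1}\cdots x_{t_k}^{c_k-1}\,dt,\qquad M(x)=(M_c(x))_{|c|\le r},\qquad M_\emptyset=1 .$$

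**Lemma 2 (Moment coordinates).** $M(x)$ is a linear function of $S(x)$, and $S(x)$ is a polynomial function of $(x_1,M(x))$. For $r\le4$, the same holds with $M$ replaced by
$$\Lambda(x)=\Big(\int_0^1t^ax_t^b\,dt\Big)_{b\ge1,\ a+b\le r-1}.$$

*Proof.* The first claim follows from the shuffle identity by induction on $k$. Write $0$ for the time letter and $1$ for the path letter. The coordinate of the word $1^{a_0}01^{a_1}\cdots01^{a_k}$ is
$$\int_{t_1<\dots<t_k}\prod_{i=0}^k\frac{(x_{t_{i+1}}-x_{t_i})^{a_i}}{a_i!}\,dt,\qquad t_0=0,\quad t_{k+1}=1 .$$
Expanding the product gives the second claim. If at most one entry of $c$ exceeds one, then $M_c$ is affine in $\Lambda$. The only other case of weight at most four is $M_{(2,2)}=\frac12(\int x)^2$. ∎

This formula defines $S$ continuously on all of $C_0$, in agreement with the Stratonovich signature. From depth five on, two further quantities are linear functions of $M(x)$:
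$$\Delta(x)=\int_0^1(x_t^2-1)^2\,dt\qquad\text{and}\qquad\int_0^1y(x)_t^2\,dt,\quad\text{where }y(x)_t=\int_0^tx_s\,ds .$$

### 3.2 Bounded paths

Let $\mathcal B=\{x\in C_0:\|x\|_\infty\le1\}$, and let $K_r$ be the closure of $S(\mathcal B)$. This set is compact.

Let $\mathcal U$ be the set of measurable $u:[0,1]\to[-1,1]$, with the $L^2$ metric, and let $\mathcal M$ be the closure of $M(\mathcal U)$. Each $u\in\mathcal U$ is an $L^2$ limit of paths in $\mathcal B$ that end at zero. Hence each $g\in\mathcal M$ gives a point $s(g)\in K_r$ with moments $g$ and endpoint zero.

We regard $M(u)$ as an element of the tensor algebra on letters $e_1,\dots,e_r$ of weights $1,\dots,r$, truncated at weight $r$. Suppose that $u$ runs through $u'$ on $[0,\tau]$ and through $u''$ on $[\tau,1]$, each rescaled in time. Chen's identity reads
$$M(u)=\operatorname{dil}_\tau M(u')\cdot\operatorname{dil}_{1-\tau}M(u''),\tag{1}$$
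where $\operatorname{dil}_\tau$ multiplies every letter by $\tau$.

The next fact goes back to Prouhet. See Lyons and Xu (2017) for its use with signatures.

**Lemma 3 (Thue–Morse cancellation).** Let $\mathsf a_0,\mathsf b_0$ be graded tensor series with constant term one that agree up to degree $j$. Put $\mathsf a_{i+1}=\mathsf a_i\mathsf b_i$ and $\mathsf b_{i+1}=\mathsf b_i\mathsf a_i$. Then $\mathsf a_i$ and $\mathsf b_i$ agree up to degree $j+i$.

*Proof.* Use induction and the identity $\mathsf{ab}-\mathsf{ba}=[\mathsf a-1,\mathsf b-\mathsf a]$. ∎

Let $u_*$ be the $\pm1$ Thue–Morse step function with $2^{r-1}$ equal steps. Lemma 3 with $j=1$ gives
$$g_*:=M(u_*)=M(-u_*).$$
The number $\int t^{r-1}u_*\,dt$ is the integral of an $(r-1)$-fold finite difference of $t^{r-1}$, so it is nonzero. We choose the sign of $u_*$ to make it positive.

## 4 Continuous signature inversion

### 4.1 Problem formulation

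**Definition 4 (Sampler).** A family $(Q_s)_{s\in K_r}$ of laws on $L^2[0,1]$ is *continuous* if $s\mapsto\int\varphi\,dQ_s$ is continuous for every bounded continuous $\varphi:L^2\to\mathbb R$. A *sampler* is a continuous family of laws of paths in $C_0$. It is *deterministic* if every $Q_s$ is a point mass.

A flow matching model with continuous layers and finitely many Euler steps is a sampler, once its output is interpolated and started at zero. A regression network is a deterministic sampler. Outputs need not lie in $\mathcal B$.

**Definition 5 (Ensemble size).** A sampler is *$\varepsilon$-consistent* if
$$\mathbb E_{\tilde X\sim Q_s}|S(\tilde X)-s|\le\varepsilon$$
for all $s$ in a dense subset of $K_r$. The *ensemble size* $\kappa_r$ is the least $k$ such that, for every $\varepsilon>0$, some $\varepsilon$-consistent sampler has each $Q_s$ supported on at most $k$ paths.

Consistency holds, in particular, if the inequality holds for almost every reference path in $\mathcal B$ under a prior of full support in $C_0$. The log-GBM, drifted fBM and OU priors of Kang, Lee and Han all have full support.

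### 4.2 Main results

Let $N_r$ be the dimension of the depth-$r$ log-signature on two letters. Its first values are $2,3,5,8,14,23$, and Witt's formula gives $N_r\sim2^{r+1}/r$.

**Theorem 6 (Ensemble size).** We have $\kappa_r=1$ if and only if $r\le4$. Moreover, $\kappa_r\le N_r$ for all $r$, and $\kappa_r>2^{r-10}/r$ for $r\ge200$. Consequently, for an absolute constant $c>0$,
$$cN_r\le\kappa_r\le N_r\qquad\text{for every }r\ge1 .$$

**Theorem 7 (Posterior stability).**

(a) Let $r\le4$ and $X_t=\nu t+\sigma W_t$, where $W$ is a Brownian motion and $\nu\in\mathbb R$, $\sigma>0$ are fixed. Then the posterior $P(X\in\cdot\mid S(X)=s)$ has a version that is continuous on $K_r$.

(b) For each $r\ge5$ there is $c_r>0$ with the following property. Let $X$ have any law of full support in $C_0$. Let $Q$ be a continuous family and $G:K_r\to L^2$ a continuous map. Then each of the inequalities
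$$\mathcal W_1\big(Q_{S(X)},P(X\in\cdot\mid S(X))\big)\ge c_r,\qquad\big\|G(S(X))-\mathbb E[X\mid S(X)]\big\|_2\ge c_r$$
holds with positive probability on the event $X\in\mathcal B$.

Here $\mathcal W_1$ is the Wasserstein distance over $L^2$. The conditional mean exists because $S(X)$ determines $\|X\|_2$.

Theorem 6 follows from Propositions 8, 9 and 11. Theorem 7 is treated in Section 6.

## 5 Ensemble size analysis

### 5.1 Upper bounds

**Proposition 8 (Mixing and time-sharing).** We have $\kappa_r\le N_r$ for every $r$, and $\kappa_r=1$ for $r\le4$.

*Proof.* The time increment is fixed, so the logarithm embeds $K_r$ in $\mathbb R^{N_r-1}$. Hence $K_r$ has a finite cover by nonempty relatively open sets $O_i$ of diameter at most $\varepsilon$, with no point in more than $N_r$ of them. Choose $x^i\in\mathcal B$ with $S(x^i)\in O_i$, and a subordinate partition of unity $(\pi_i)$. The sampler $Q_s=\sum_i\pi_i(s)\delta_{x^i}$ proves the first claim.

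For $r\le4$ we mix in time. Divide $[0,1]$ into equal cells. On each cell, let $u_s$ follow $x^1,x^2,\dots$ for the fractions $\pi_1(s),\pi_2(s),\dots$ of the cell. The map $s\mapsto u_s\in\mathcal U$ is continuous. As the cells shrink,
$$\Lambda(u_s)\to\sum_i\pi_i(s)\Lambda(x^i)\qquad\text{uniformly in }s .$$

Let $\tilde u_s$ be a mollification of $u_s$, and let $e(s)$ be the endpoint coordinate of $s$. Take a smooth cutoff $\chi:[0,1]\to[0,1]$ vanishing at $0$ and $1$, and put
$$G(s)_t=\chi(t)\tilde u_s(t)+(1-\chi(t))\,t\,e(s).$$
This path lies in $\mathcal B$, has the correct endpoint, and is continuous in $s$. Since $\{u_s\}$ is compact, it can be made uniformly $L^2$-close to $u_s$. By Lemma 2, the signature error can be made uniformly as small as we wish. ∎

### 5.2 Deterministic inversion from depth five

**Proposition 9 (Randomness is necessary).** For each $r\ge5$ there is $\varepsilon_r>0$ such that no deterministic sampler is $\varepsilon_r$-consistent.

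*Proof sketch.* Consider the functions $u$ whose moments are close to $g_*$. This set is symmetric under $u\mapsto-u$. Since $\int y(u)^2$ stays positive on it, it has an odd continuous map into some $\mathbb R^n\setminus\{0\}$. A deterministic inverter, applied to longer and longer initial segments, contracts the set inside a slightly larger one. Repeating this $n$ times contradicts the Borsuk–Ulam theorem. Appendix A.1 contains the complete argument. ∎

### 5.3 The sharp lower bound

**Lemma 10 (A cube of signatures).** Let $r\ge200$. There are an integer $m>2^{r-10}/r$, a continuous map $\theta\mapsto s_\theta$ from $[-1,1]^m$ to $K_r$, Lipschitz functions $\beta_1,\dots,\beta_m:L^2\to\mathbb R$, and $\varepsilon'>0$ with the following property. If $x\in C_0$ and $|S(x)-s_\theta|\le\varepsilon'$, then

1. $|\beta_j(x)|\ge1/2$ for every $j$;
2. $\beta_j(x)$ has the sign of $\theta_j$ whenever $|\theta_j|=1$.

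*Proof.* See Appendix A.2. ∎

**Proposition 11 (Consistent samplers are spread out).** For each $r\ge200$ there are $\varepsilon_r,\rho_r>0$ such that the following holds for every $\varepsilon_r$-consistent sampler $Q$. For all $s$ in some nonempty relatively open subset of $K_r$, every $L^2$ ball of radius $\rho_r$ has $Q_s$-probability less than $2^{10}r\,2^{-r}$.

*Proof.* Put $\gamma=2^{-m-1}$ and $\varepsilon_r=\gamma\varepsilon'/2$. Let $\chi:\mathbb R\to[0,1]$ be continuous, zero on $(-\infty,1/4]$ and one on $[1/2,\infty)$. For $\sigma\in\{\pm1\}^m$ define
$$\varphi_\sigma(x)=\prod_j\chi(\sigma_j\beta_j(x)),\qquad w_\sigma(s)=\int\varphi_\sigma\,dQ_s .$$
The $w_\sigma$ are continuous. Since the $\beta_j$ are Lipschitz, there is $\rho_r>0$ such that a ball of radius $\rho_r$ meets at most one of the sets $\{\varphi_\sigma>0\}$. In particular, $\sum_\sigma w_\sigma\le1$.

Let $s$ be a point of the dense set in Definition 5 within $\varepsilon'/2$ of $s_\theta$. By Markov's inequality, $|S(\tilde X)-s_\theta|\le\varepsilon'$ with $Q_s$-probability at least $1-\gamma$. Applying Lemma 10 and letting $s\to s_\theta$ gives
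$$\sum_\sigma w_\sigma(s_\theta)\ge1-\gamma,\qquad\sum_{\sigma:\,\sigma_j=\theta_j}w_\sigma(s_\theta)\ge1-\gamma\quad\text{if }|\theta_j|=1 .$$

Let $E_\sigma$ be the closed set of $\theta$ at which $w_\sigma(s_\theta)$ is maximal among the $2^m$ weights. These sets cover the cube. The maximal weight is at least $(1-\gamma)2^{-m}>\gamma$, so $E_\sigma$ misses the face $\theta_j=-\sigma_j$.

Lebesgue's covering theorem (Hurewicz and Wallman, 1941) states that if finitely many closed sets cover the $m$-cube and none meets two opposite faces, then some point lies in $m+1$ of them. At such a point $\theta$, the maximal weight is attained at least $m+1$ times. It is therefore at most $1/(m+1)$.

A ball of radius $\rho_r$ has $Q_s$-probability at most
$$\max_\sigma w_\sigma(s)+1-\sum_\sigma w_\sigma(s).$$
At $s=s_\theta$ this is at most $1/(m+1)+\gamma<1/m$. The strict inequality persists in a neighbourhood. ∎

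Thus $\kappa_r>2^{r-10}/r$. The proposition also applies to samplers without atoms, such as flow models.

## 6 Posterior stability analysis

Theorem 7(a) is proved in Appendix A.4. Part (b) comes from an obstruction that does not involve the prior.

**Lemma 12 (Nearby signatures with separated fibres).** Let $r\ge5$. There are a unit vector $\phi\in L^2$, a constant $c>0$, and points $g^\pm_\epsilon\in\mathcal M$ with a common limit $g_0$ as $\epsilon\downarrow0$, such that the following holds. For each small $\epsilon>0$, every $x\in C_0$ with $M(x)$ sufficiently close to $g^\pm_\epsilon$ satisfies $\pm\langle x,\phi\rangle\ge c$.

*Proof.* The case $r=5$ is in Appendix A.3. Let $r\ge6$, and put
$$\ell(x)=\int t^{r-1}x\,dt,\qquad f_\pm(x)=2+t^{r-3}\pm t^2x,\qquad f_*=f_+(u_*)\in[1,4].$$
By Cauchy–Schwarz,
$$\int f_\pm(x)^2\,dt\ \ge\ R_\pm(x):=\frac{\big(\int f_\pm(x)(1-x^2)\,dt\big)^2}{\Delta(x)} .\tag{2}$$
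Since $r\ge6$, the right side is a continuous function of $M(x)$ wherever $\Delta>0$.

Set $u^\pm_\epsilon=\pm u_*\sqrt{1-\epsilon f_*}$ and $g^\pm_\epsilon=M(u^\pm_\epsilon)$. Both families converge to $g_*$. Since $1-(u^\pm_\epsilon)^2=\epsilon f_*$, we have $R_\pm(u^\pm_\epsilon)\to\int f_*^2$.

As $M(x)\to g_*$, we have $\int t^2x\to0$ and $\Delta(x)\to0$, and hence $\int t^4x^2\to1/5$. Expanding the square gives
$$\int f_\pm(x)^2\,dt=\int f_*^2\,dt+2\big(\pm\ell(x)-\ell(u_*)\big)+o(1).$$
For small $\epsilon$ and $M(x)$ close to $g^\pm_\epsilon$, inequality (2) therefore gives $\pm\ell(x)\ge\ell(u_*)/2>0$. ∎

*Proof of Theorem 7(b).* Every relative neighbourhood of $s(g^\pm_\epsilon)$ in $K_r$ is hit by $S(X)$, with $X\in\mathcal B$, with positive probability. The posterior is almost surely carried by the fibre of the observed signature. On a small such neighbourhood it is thus carried by the half-space $\{\pm\langle x,\phi\rangle\ge c\}$.

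Suppose that $\langle G(s(g_0)),\phi\rangle\le0$; the other case is symmetric. Then $\langle G(s),\phi\rangle\le c/2$ near $s(g_0)$. This includes a neighbourhood of $s(g^+_\epsilon)$ for small $\epsilon$, on which $G$ is at distance at least $c/2$ from the posterior mean.

For $Q$, apply the same argument to $\int\varphi\,dQ_s$, where $\varphi(x)$ is $\langle x,\phi\rangle$ clipped to $[-c,c]$. This function is bounded and 1-Lipschitz. So $c_r=c/2$ works in both cases. ∎

## 7 Conclusion

For scalar time-augmented paths, depth five is where continuous inversion with arbitrarily small uniform error starts to require randomness. The number of paths required grows like the log-signature dimension. This supports the ensemble viewpoint of Kang, Lee and Han for a reason stronger than non-injectivity. At the same depth, their posterior ceases to be uniformly continuous on the signatures of bounded paths, so its well-posedness cannot be strengthened to uniform stability.

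The lower bounds use signatures that are limits of signatures of rapidly varying paths. They give failure on sets of positive prior probability, but we do not estimate that probability or the constants $\varepsilon_r$ and $\rho_r$. Reference paths on a fixed grid and lead-lag augmentation are not covered. The exact ensemble size also remains open: at depths five and six we know only that $2\le\kappa_5\le14$ and $2\le\kappa_6\le23$.

## A Proofs and auxiliary constructions

### A.1 Proof of Proposition 9

Let $Q_s=\delta_{G(s)}$ be $\varepsilon$-consistent, with $\varepsilon\le1$. Write $\bar x$ for $x$ clipped to $[-1,1]$. The map $\Gamma(g)=\overline{G(s(g))}$ is continuous from $\mathcal M$ to $\mathcal U$.

**Step 1: clipping.** We claim that
$$|M(\Gamma(g))-g|\le C(\varepsilon+\Delta(g))^{1/r}\qquad(g\in\mathcal M).\tag{3}$$
By density and continuity, it suffices to bound $|M(\bar x)-M(u)|$ when $x\in C_0$, $u\in\mathcal U$ and $|M(x)-M(u)|\le C\varepsilon$.

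Put $\zeta=\varepsilon+\Delta(u)$, and let $p\ge4$ be the largest even integer below $r$. Then
$$\|x-\bar x\|_p^p\le\int(x^2-1)^2x^{p-4}\,dt\le C\zeta,$$
because the middle term is linear in $M(x)$. Hence $\|x^j-\bar x^j\|_1\le C\zeta^{1/p}$ for $j\le p$. This settles every coordinate except $\int x^{r-1}$ for even $r$.

For that coordinate, each $v\in\{\bar x,u\}$ satisfies
$$\Big|\int v^{r-1}-\int v\Big|\le r\,\Delta(v)^{1/2}\le C\zeta^{1/2},$$
and the coordinate $\int v$ has already been treated. This proves (3).

**Step 2: $\mathcal M$ is locally contractible.** The element $M(u)$ is the time-one endpoint of the analytic control system
$$\dot M=M\sum_{c=1}^ru^{c-1}e_c .$$
It lies in the manifold $\mathcal G$ of exponentials of Lie elements with $e_1$-coefficient one.

For an analytic system, the set attainable at a fixed positive time has nonempty interior in the integral manifold of the zero-time ideal (Sussmann and Jurdjevic, 1972). This ideal is spanned by the differences of the system's vector fields and all their brackets. Here the differences span $e_2,\dots,e_r$, so the integral manifold is $\mathcal G$. Thus $\mathcal M$ has an interior point $g^\circ$ in $\mathcal G$.

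By (1), the map $\Phi_h(g)=\operatorname{dil}_{1-h}g\cdot\operatorname{dil}_hg^\circ$ sends $\mathcal M$ into its interior for $0<h<1$. Also, $\Phi_h$ tends uniformly to the identity as $h\to0$. Given a neighbourhood $O$ of $g_*$, choose a small $h$ and a coordinate ball around $\Phi_h(g_*)$ inside $O\cap\mathcal M$. A sufficiently small neighbourhood of $g_*$ in $\mathcal M$ is moved into this ball by $(\Phi_{h'})_{0\le h'\le h}$ without leaving $O$. It therefore contracts within $O\cap\mathcal M$.

**Step 3: contracting approximate fibres.** Put $F_\eta=\{u\in\mathcal U:|M(u)-g_*|\le\eta\}$. We show that for every $\eta>0$ there is $\eta'>0$, independent of $G$, such that the inclusion $F_{\eta'}\subset F_\eta$ is null-homotopic whenever $\varepsilon\le\eta'$.

For $0<\tau\le1$, let $u^\tau(t)=u(\tau t)$. Let $H_\tau(u)$ run through $\Gamma(M(u^\tau))$ on $[0,\tau]$ and agree with $u$ afterwards. Put $H_0(u)=u$. This homotopy is continuous, including at $\tau=0$, since all values lie in $[-1,1]$. By (1) and (3),
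$$|M(H_\tau(u))-M(u)|\le C\tau\big(\varepsilon+\Delta(u)/\tau\big)^{1/r}\le C(\varepsilon+\Delta(u))^{1/r}.$$
Since $\Delta(g_*)=0$, the homotopy keeps $F_{\eta'}$ inside $F_\eta$ when $\eta'$ is small.

It ends at $\Gamma(M(u))$. Now contract $M(u)$ to a point by Step 2, and apply $\Gamma$. By (3), this also stays in $F_\eta$ if $O$ and $\eta'$ are small enough.

**Step 4: Borsuk–Ulam.** We have $F_\eta=-F_\eta$, because $M(u_*)=M(-u_*)$ and negation only changes signs of coordinates. For small $\eta$ there is $c>0$ with $\|y(u)\|_2\ge c$ on $F_\eta$. Take an integer $n>1/c$. Since $y(u)$ is 1-Lipschitz, the odd map $u\mapsto(y(u)_{i/n})_{i=1}^n$ has no zero on $F_\eta$.

Step 3 gives $\eta_0\le\dots\le\eta_n=\eta$ such that each inclusion $F_{\eta_i}\subset F_{\eta_{i+1}}$ is null-homotopic if $\varepsilon\le\eta_0$. Start with the odd map $\mathbb S^0\to\{\pm u_*\}$. An odd map $\mathbb S^i\to F_{\eta_i}$ extends over the upper hemisphere of $\mathbb S^{i+1}$, with values in $F_{\eta_{i+1}}$, and then over the lower hemisphere by oddness.

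We obtain an odd continuous map $\mathbb S^n\to\mathbb R^n\setminus\{0\}$, contrary to the Borsuk–Ulam theorem. Hence $\varepsilon>\eta_0$. ∎

### A.2 Proof of Lemma 10

Set
$$D=\lceil\log_2r\rceil,\quad d=D+4,\quad b=D+7,\quad k=r-b,\quad m=2^{k-2},\quad n=2^r .$$
For $r\ge200$ we have $12b+1\le r$ and $m>2^{r-10}/r$.

**Step 1: one scalar path carries many channels.** Fix distinct levels $v_0,\dots,v_d,v_+,v_-$ in $[-1,1]$. Put $p_0=1$, and
$$p_a(v)=v^a-\frac1{d+1}\sum_{i=0}^dv_i^a\qquad(1\le a\le d).$$
Let $p_{d+1}$ and $p_{d+2}$ be the polynomials of degree $d+2$ that equal one at $v_+$ and $v_-$ respectively and vanish at the other levels. The $p_a$ form a basis of the functions on the levels.

Define $Y^a(x)_t=\int_0^tp_a(x_s)\,ds$, and give the letter $a$ the weight $1+\deg p_a\le b$. The weight of a word is the sum of the weights of its letters. Every iterated integral of $Y(x)$ over $[0,1]$ of weight at most $r$ is a linear function of $M(x)$.

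Consider absolutely continuous paths $Y=(Y^0,\dots,Y^{d+2})$ that start at zero, with $Y^0_t=t$ and with the last two coordinates nondecreasing. Call two such paths *twins* if their iterated integrals over $[0,1]$ agree up to weight $r$. There is $\rho>0$ such that the following hold whenever $|\dot Y^a|\le\rho$ for all $a\ge1$.

- **(E1)** There is a point $g(Y)\in\mathcal M$, given by a fixed linear function of the iterated integrals of $Y$ of length at most $r$.
- **(E2)** If $x^{(i)}\in C_0$ and $M(x^{(i)})\to g(Y)$, then a subsequence of $Y(x^{(i)})$ converges uniformly to a twin of $Y$.

We use the standard fact that iterated integrals converge under uniform convergence with bounded total variation.

To construct $g(Y)$, let $\pi_t$ be the signed measure on the levels with $\int p_a\,d\pi_t=\dot Y^a_t$ for all $a$. It has total mass one, and its masses at $v_\pm$ are nonnegative. Its other masses are close to $1/(d+1)$ when $\rho$ is small. So it is a probability measure.

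On each cell of a fine grid, let a step function $u$ spend time $\int_{\rm cell}\pi_t(v)\,dt$ at each level $v$. Then $Y(u)=Y$ at the grid points. On the levels, every power of $v$ is a linear combination of the $p_a$. Hence $M(u)$ is a fixed linear function of the iterated integrals of $Y(u)$ of length at most $r$. Its limit as the grid is refined is $g(Y)$. This proves (E1).

For (E2), the integrals $\int(x^{(i)})^{2d+4}$ are bounded, so $Y(x^{(i)})$ is bounded in $H^1$. A subsequence converges uniformly to an $H^1$ path with the required iterated integrals.

It remains to check monotonicity. Let $\Pi$ be the monic polynomial whose roots are the $d+3$ levels. Since $2d+7\le r$, we have $\int\Pi(x^{(i)})^2\to0$. For $a=d+1,d+2$, the polynomial $p_a^2-p_a$ equals $\Pi$ times a polynomial of degree $d+1$. By Cauchy–Schwarz, the negative part of $p_a(x^{(i)})$ tends to zero in $L^1$. So the last two coordinates of the limit are nondecreasing.

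A *running functional* is a linear combination of iterated integrals over $[0,t]$, viewed as a function of $t$. Weights add under products, by the shuffle identity, and under integration. Applying the definition of twins to $\int_0^1F_t^2\,dt$ gives a third property.

- **(E3)** A running functional $F$ of weight at most $6b$ that vanishes identically on $Y$ also vanishes identically on every twin.

We now construct $d+2$ channels, in the order
$$Z^1,\dots,Z^D,\ q,\ U,\ V,\ B,\ A^+,\ A^- .$$
The pair $(U,V)$ marks $m$ time windows, and the $Z^a$ distinguish between them. The channel $B$ stores a sign in each window, and $A^\pm$ can force that sign.

**Step 2: windows.** Let $0<\delta<1/m$ and $h=(1/m-\delta)/2$. Let $(U,V)$ travel $m$ times around the triangle
$$(0,0)\to(1,0)\to(0,1)\to(0,0),$$
at constant speed on each side, taking times $h,\delta,h$. The *window* $I_j$ is the $j$th traversal of the hypotenuse. It has length $\delta$ and centre $(j-\frac12)/m$.

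Put $\Omega_t=\int_0^t(U\,dV-V\,dU)$. Then $d\Omega=dV=dt/\delta$ on the windows, and $d\Omega=0$ elsewhere. Checking each side gives
$$UV(1-U-V)=0,\qquad h(U-V)+\Omega/m=t .\tag{4}$$

**Step 3: distinguishing the windows.** For parameters $z\in\mathbb R$ and $\lambda>0$, put
$$q=\exp\big(z+\lambda(t-\delta\Omega)\big),\qquad Z^a=\log(q+a).$$
These channels are constant on each window, and
$$dq=\lambda q\,(dt-\delta\,d\Omega),\qquad(q+a)\,dZ^a=dq .\tag{5}$$
We claim that, for suitable $z,\lambda,\delta$, there are running functionals $f_1,\dots,f_m$ of $(t,Z)$, of weight at most $k$, with
$$f_j\ge\tfrac78\ \text{ on }I_j,\qquad|f_j|\le\tfrac1{8m}\ \text{ on }I_i\quad(i\ne j).\tag{6}$$

The words of weight $k$ in the letters $0,\dots,D$ correspond to compositions of $k$ with parts at most $D+1$. There are $2^{k-1}$ compositions in all. A larger part requires $D+1$ consecutive uncut positions, which occurs in a proportion at most $k2^{-D-1}\le\frac12$ of them. So there are at least $m$ such words.

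First take $\delta=0$, so that $q=e^{z+\lambda t}$. Then $dt=\lambda^{-1}dq/q$ and $dZ^a=dq/(q+a)$. The iterated integrals of the forms $dq/(q+a)$, $0\le a\le D$, indexed by distinct words, are linearly independent functions of their upper limit (Deneufchâtel et al., 2011). By Chen's identity, the span of those of weight at most $k$ does not depend on the lower limit.

Choose $m$ independent functions $G_1,\dots,G_m$ in this span, written as real-analytic functions of $\log q$. Their Wronskian is nonzero at some $z$. By Taylor's formula,
$$\det\Big[G_i\big(z+\lambda(j-\tfrac12)/m\big)\Big]_{i,j}=\lambda^{m(m-1)/2}\big(c+o(1)\big)\qquad(\lambda\to0),$$
where $c$ is a nonzero multiple of that Wronskian.

Fix a small $\lambda$. There are then running functionals $f_j$ of weight at most $k$ that equal one at the $j$th centre and zero at the other centres. Keep their coefficients fixed. As $\delta\to0$, the path $(t,Z)$ converges uniformly with bounded variation. So (6) holds for a small $\delta>0$, which we now fix.

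**Step 4: signs.** Let $\theta\in[-1,1]^m$. Divide each window into $n$ equal *ticks*, and let $t_j$ be the midpoint of the first tick of $I_j$.

Put $|B|=|\sin(\pi n\Omega)|$, which vanishes off the windows and at the ends of each tick. On $I_j$, let the signs of $B$ follow the Thue–Morse sequence of length $n$ that begins with the sign of $\theta_j$. Either initial sign is allowed if $\theta_j=0$. For every choice,
$$B_t^2=2\pi^2n^2\int_0^t\Big(\int_0^s(1-2B^2)\,d\Omega\Big)d\Omega_s .\tag{7}$$

Define
$$\psi_\pm=(B\mp1)^2+(2nV-1)^2,\qquad\eta=\frac1{8m\max_j\|f_j\|_\infty}.$$
Let $\mu_j$ be the uniform probability measure on an interval around $t_j$, inside the first tick, on which $(|B|-1)^2+(2nV-1)^2\le\eta$. Put
$$A^\pm_t=\sum_j\max(\pm\theta_j,0)\,\mu_j([0,t]).$$
Then
$$A^\pm_1\le m,\qquad\int\psi_\pm\,dA^\pm\le m\eta,\qquad\int f_j\,dA^\pm\ge\tfrac34\ \text{ if }\theta_j=\pm1 .\tag{8}$$

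Subtract the initial values from the channels, and multiply by a small constant $\rho'$, independent of $\theta$, so that all speeds are at most $\rho$. Adjoin time and call the result $Y^\theta$. Define $s_\theta=s(g(Y^\theta))$.

Suppose that $\theta_j=0$. Then every channel except $B$ is affine on $I_j$. So $Y^\theta$ on $I_j$ is a Thue–Morse concatenation of $2^r$ pieces of two kinds, and changing the initial sign exchanges the kinds. By Lemma 3, graded by length, this changes no iterated integral of length at most $r$. By (E1), $s_\theta$ is well defined. It is continuous on each closed orthant of the cube, and hence on the whole cube.

**Step 5: every twin carries the required signs.** Take a twin of $Y^\theta$, undo the affine rescaling, and mark its channels by primes. In integrated form, (4), (5) and (7) involve words of at most six letters. By (E3), they hold for the twin.

By (4), $(U',V')$ lies on the three lines through the sides of the triangle. Away from the vertices, it moves along each line with the same constant velocity as $(U,V)$. It cannot rest at a vertex. From a vertex it can follow either the next side or an unbounded ray that meets no further vertex. Since it starts and ends at $(0,0)$, it never takes a ray. Therefore $(U',V')=(U,V)$.

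Uniqueness for the linear equations (5) and (7) now gives $q'=q$, $Z'=Z$ and $|B'|=|B|$. In particular, each $f_j$ is the same function of time for the twin. Also, $B'$ has constant sign inside each tick, and $B'_{t_j}=\pm1$.

Suppose that $\theta_j=1$ but $B'_{t_j}=-1$. Then $\psi'_+\ge1$ in each of the following regions:

- the first tick of $I_j$, where $B'\le0$;
- the rest of $I_j$, where $2nV-1\ge1$;
- the complement of the windows, where $B'=0$.

The three quantities in (8) have weights at most $b$, $3b$ and $k+b=r$. So (8) holds for the twin. The nonnegative measure $dA'^+$ thus gives mass at most $m\eta$ to the union of these regions. On the remaining windows we use (6), and obtain
$$\int f_j\,dA'^+\le\|f_j\|_\infty\,m\eta+\frac1{8m}\,m\le\frac14 .$$
This contradicts (8). The case $\theta_j=-1$ is symmetric. Hence $B'_{t_j}=\theta_j$ whenever $|\theta_j|=1$.

**Step 6: approximate fibres.** Put $\tilde\beta_j(x)=Y^d(x)_{t_j}/\rho'$, which reads the channel $B$ at $t_j$. There is $\varepsilon'\in(0,1]$ such that $|S(x)-s_\theta|\le\varepsilon'$ implies, for every $j$, that $\tilde\beta_j(x)$ is within $1/4$ of $\{\pm1\}$, and within $1/4$ of $\theta_j$ if $|\theta_j|=1$.

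Indeed, otherwise there is a sequence of counterexamples with $\varepsilon'\to0$. Pass to a subsequence along which $\theta$ converges and the index and type of failure are fixed. By (E2), a further subsequence converges to a twin, which contradicts Step 5.

For all such $x$, the integral $\int x^{2d}$ is bounded by a constant. Let $\beta_j(x)$ be $\tilde\beta_j$ evaluated at $x$ clipped to $[-R,R]$. Then $\beta_j$ is Lipschitz on $L^2$, and
$$|\beta_j(x)-\tilde\beta_j(x)|\le\frac1{\rho'R^d}\int x^{2d}\,dt\le\frac14$$
for large $R$. This proves the lemma. ∎

### A.3 Proof of Lemma 12 at depth five

**An extremal problem.** Let $\mathcal Y_L$ be the set of 1-Lipschitz functions on $[0,L]$ that vanish at both ends and are orthogonal to $1,t,t^2$. By compactness, $\int y^2$ attains a maximum $E>0$ on $\mathcal Y_1$. By scaling, its maximum on $\mathcal Y_L$ is $L^3E$.

We claim that, for some $h\in(0,1/4]$, every maximizer in $\mathcal Y_1$ equals $1-t$ or $t-1$ on $[1-h,1]$.

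Let $y$ be a maximizer. Put $\delta=h-|y(1-h)|\ge0$ and $L=1-\delta$. Let $\tilde y$ follow $y$ until $1-h$, move to zero at unit speed, and stay there. It reaches zero at time $L$, and $|y-\tilde y|\le\delta$ on $[1-h,1]$. Its three moments are therefore $O(h\delta)$, and $\int\tilde y^2\ge E-O(h\delta)$.

Cancel the moments by adding a combination of three fixed smooth functions supported in $(0,1/2)$, with coefficients $O(h\delta)$. Then divide by $1+O(h\delta)$ to restore the Lipschitz bound. The result lies in $\mathcal Y_L$, so
$$E-Ch\delta\le(1-\delta)^3E\le E-\delta E .$$
For $h<E/C$ this forces $\delta=0$, which proves the claim.

**Passing to signatures.** For a 1-Lipschitz $y$ with $y(0)=0$, put
$$J(y)=\Big(y(1),\int y,\int ty,\int t^2y,\int y^2\Big).$$
If $u$ takes only the values $\pm1$, then $M_c(u)$ is an iterated integral of $(t,y(u))$. Odd entries of $c$ give $dt$, and even entries give $dy$. At weight at most five, a word that contains $dy$ has either one $dy$ and at most three $dt$, or two $dy$ and at most one $dt$. Hence $M(u)$ is a polynomial in $J(y(u))$.

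Approximating $y$ uniformly by such $y(u)$ defines a point $g(y)\in\mathcal M$. It is a continuous function of $J(y)$, and $\Delta(g(y))=0$.

Conversely, $J(y(x))$ is linear in $M(x)$ for every path $x$. If $M(x^{(i)})\to g(y)$, then $\Delta(x^{(i)})\to0$, so clipping $x^{(i)}$ to $[-1,1]$ changes it by $o(1)$ in $L^2$. A subsequence of $y(x^{(i)})$ thus converges uniformly to a 1-Lipschitz $y'$ with $J(y')=J(y)$.

**The two families.** Take a maximizer $y_*$ that equals $1-t$ on $[1-h,1]$. For $0<\epsilon<h$, put
$$y_\epsilon(t)=\frac{y_*((1-\epsilon)t)}{1-\epsilon},\qquad g^\pm_\epsilon=g(\pm y_\epsilon).$$
Since $J(y_*)=J(-y_*)$, the two families have the same limit.

Suppose that $y'$ is 1-Lipschitz, with $y'(0)=0$ and $J(y')=J(y_\epsilon)$. Let $\hat y(t)=(1-\epsilon)y'(t/(1-\epsilon))$ on $[0,1-\epsilon]$, and let $\hat y=y_*$ afterwards. Then $\hat y$ is a maximizer with $\hat y(1-\epsilon)=\epsilon>0$. By the claim, $\hat y(1-h)=h$. Hence
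$$y'(1-h)\ge h-\frac\epsilon{1-\epsilon}\ge\frac{3h}4$$
for small $\epsilon$.

By the subsequence statement above, every $x$ with $M(x)$ close enough to $g^+_\epsilon$ satisfies $\int_0^{1-h}x\,dt\ge h/2$. The statement for $g^-_\epsilon$ follows by symmetry. ∎

### A.4 Proof of Theorem 7(a)

By Lemma 2, we may condition on $F(X)=(X_1,\Lambda(X))$. The time-sharing argument of Proposition 8 shows that the closure $\mathcal C$ of $\Lambda(C_0)$ is convex.

**Interior points.** The process $(t,X_t,(\int_0^ts^aX_s^b\,ds)_{a,b})$ is a diffusion with vector fields
$$\sigma\partial_x\qquad\text{and}\qquad\partial_t+\nu\partial_x+\sum_{a,b}t^ax^b\,\partial_{a,b}.$$
Their iterated brackets give all $(t,x)$-derivatives of $\sum bt^ax^{b-1}\partial_{a,b}$. These span the $\partial_{a,b}$ at every point, because the coefficient polynomials are linearly independent. The solution, its Jacobian and the inverse Jacobian have moments of all orders. By Malliavin's form of Hörmander's theorem (see Hairer, 2011), $F(X)$ is a smooth nondegenerate Wiener functional, with a smooth density $p$.

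We use two standard results.

- On $\{p>0\}$ there are conditional laws, carried by the fibres of $F$, under which every smooth Wiener functional has an expectation that is smooth in the conditioning value (Airault and Malliavin, 1988).
- We have $p(F(x))>0$ whenever $x$ is a Cameron–Martin path at which $DF(x)$ is onto (Aida, Kusuoka and Stroock, 1993).

Apply the first result to $e^{i\langle X,f\rangle}$ and, for tightness, to $\|X\|_{H^{1/4}}^2$. This shows that the conditional laws are continuous on $\{p>0\}$ as laws on $L^2$.

Now let $z\in\operatorname{int}\mathcal C$, and fix any endpoint. Choose a simplex that contains $z$ in its interior and has its vertices in $\Lambda(C_0)$. Time-sharing and smoothing give a continuous family of smooth paths $x^{z'}$, indexed by the simplex, with the chosen endpoint and with $\Lambda(x^{z'})$ uniformly close to $z'$. We may arrange that all of them equal $e^t-1$ on a short initial interval. Brouwer's theorem, applied to $z'\mapsto z+z'-\Lambda(x^{z'})$, gives one with $\Lambda(x^{z'})=z$.

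At this path $DF$ is onto. Indeed, a nontrivial linear relation among its components would give a nonzero polynomial that vanishes at $(t,e^t-1)$ on an interval. Hence $p>0$ on $\mathbb R\times\operatorname{int}\mathcal C$.

**Boundary points.** Let $s\in K_r$ have $\Lambda$-coordinates $z\in\partial\mathcal C$. A supporting hyperplane gives a nonzero polynomial
$$P(t,v)=c_3v^3+c_2(t)v^2+c_1(t)v$$
such that $\inf_x\int P(t,x_t)\,dt$ is finite and is approached whenever $\Lambda(x)\to z$. The infimum is the same over all bounded measurable $x$. Its finiteness forces $c_3=0$, $c_2\ge0$ and $c_2\not\equiv0$. So $c_2>0$ almost everywhere, and $r\ge3$.

Put $x_*=-c_1/(2c_2)$. Truncating $x_*$ shows that the infimum equals $\int P(t,x_*)\,dt$. Hence $\Lambda(x^{(i)})\to z$ implies
$$\int c_2\,(x^{(i)}-x_*)^2\,dt\to0,$$
and so $x^{(i)}\to x_*$ in measure.

Since $s\in K_r$, one such sequence lies in $\mathcal B$. By bounded convergence, $\int x_*^2$ equals the corresponding coordinate of $z$. Every such sequence therefore satisfies $\|x^{(i)}\|_2\to\|x_*\|_2$, and so converges to $x_*$ in $L^2$.

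Define the posterior at $s$ to be $\delta_{x_*}$. This is allowed because $\mathbb R\times\partial\mathcal C$ is Lebesgue-null. All paths with signature near $s$ are $L^2$-close to $x_*$, and so are their limits. The resulting family is therefore continuous at $s$. ∎
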